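# Convex reformulation of the population-averaged tumour control probability: a necessary and sufficient condition for normally distributed radiosensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biologically-based fluence map optimisation becomes tractable when its criteria can be made convex by monotone transformations. We study the linear-quadratic (LQ) Poisson tumour control probability (TCP) for $n$ fractions, averaged over inter-patient variations of the radiosensitivity $\alpha$ at constant $\alpha/\beta$. Hoffmann et al. (*Phys. Med. Biol.* 2008) stated a sufficient dose condition for log-concavity of this function when $\alpha$ is normally distributed, and left the log-normal case undecided. For a class of densities that includes the normal densities with nonnegative centre, truncated to positive values, and for any tumour of at least two voxels, we prove that the criterion can be convexified on the set of *all* nonnegative dose distributions if and only if $n\,\mathrm E[\alpha^2]\ge 2\,\mathrm E[\beta]$. In that case $1/\mathrm{TCP}$ is strictly convex, whereas $-\ln\mathrm{TCP}$ is nonconvex for large clonogen numbers. We also give a convexifying power that is asymptotically optimal for narrow normal distributions among the powers valid for all clonogen numbers. For all log-normal and all smooth log-concave densities, we prove strict log-concavity above an explicit dose level that does not depend on the clonogen number. For log-normal and exponential densities and large clonogen numbers, no transformation works without a dose restriction.

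**Keywords:** Radiotherapy, fluence map optimisation, convex optimisation, tumour control probability, inter-patient heterogeneity

## 1. Introduction

Treatment planning for intensity-modulated radiation therapy (IMRT) trades tumour control against normal tissue injury. Dose-response models express this trade-off directly, but they are sigmoidal, so a local solver need not find a globally optimal plan. Romeijn, Dempsey & Li (2004) observed that strictly increasing transformations of the criteria preserve the Pareto optimal plans. The relevant question about a criterion is therefore whether *some* such transformation makes it convex.

For the tumour control probability (TCP) of an individual patient, the logarithm does so. This was shown for linear cell survival by Choi & Deasy (2002) and Romeijn et al. (2004). Hoffmann, den Hertog, Siem, Kaanders & Huizenga (2008, Theorem 1) extended it to the linear-quadratic (LQ) model, where it holds at all doses if $\alpha^2n>2\beta$.

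The radiosensitivity of a patient is rarely known, however, and TCP is commonly averaged over a population (Roberts & Hendry 1998, Keall & Webb 2007). Variation in radiosensitivity is also a central concern in robust dose painting (Petit et al. 2021). Averaging does not preserve log-concavity, and Choi & Deasy (2002) could not exclude multiple local optima for the averaged function.

The closest result known to us is Theorem 3 of Hoffmann et al. (2008). It asserts log-concavity for normally distributed $\alpha$ under a condition equivalent to $\alpha\,\mathrm{BED}(D_k)>1/2$ in every voxel, where BED is the biologically effective dose. This condition contains the integration variable. The proof uses the theorem of Prékopa (1973) and needs the condition for every $\alpha>0$, which no finite dose achieves. The log-normal case, to which that argument does not apply, was left open.

In this paper we replace the pointwise condition by conditions on the population. For truncated normal and related densities, we determine exactly when a convex reformulation exists without any dose restriction. The transformation is a negative power, and we bound its best exponent from both sides. We then prove log-concavity above an explicit dose level for log-concave and log-normal densities, and show that some dose restriction is unavoidable in both classes.

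## 2. Mathematical definitions

### 2.1. Multi-criteria optimisation for IMRT

The tumour consists of $N$ voxels with relative volumes $v_k>0$, where $\sum_kv_k=1$, and contains $N_0>0$ clonogens. Its dose distribution $\mathbf D\in\mathbb R_+^N=[0,\infty)^N$ depends linearly on the bixel weights, so convexity in $\mathbf D$ implies convexity in the weights.

We call a criterion $F$ that is to be maximised *convexifiable* on a convex set if $-h(F)$ is convex there for some strictly increasing $h$. A convexifiable criterion is *quasi-concave*: all its superlevel sets are convex.

### 2.2. Population-averaged TCP function

As in Hoffmann et al. (2008), the ratio $\alpha/\beta\in(0,\infty)$ is the same for all patients. For $n$ fractions put

$$\rho=n\,(\alpha/\beta),\qquad \mathrm{BED}(D)=D+D^2/\rho .$$

Let $\phi$ be the density of $\alpha$, let $\mathrm E$ denote expectation under $\phi$, and let $\bar\alpha=\mathrm E[\alpha]$. The population-averaged TCP is

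$$T(\mathbf D)=\int_0^\infty\phi(\alpha)\exp\Big[-N_0\sum_{k=1}^Nv_k\,e^{-\alpha\,\mathrm{BED}(D_k)}\Big]\,d\alpha. \tag{1}$$

### 2.3. Radiosensitivity distributions

Throughout, $\phi=e^{-V}$ on an open interval $I\subseteq(0,\infty)$, with $V\in C^2(I)$, and $\phi=0$ elsewhere. We also assume $\mathrm E[\alpha^2]<\infty$, so that $T$ is twice continuously differentiable on $\mathbb R^N_+$.

**Definition 1.** The density is *log-concave* if $V''\ge0$. It is of *Gaussian type* if, in addition, $\alpha V''\ge V'$ on $I$.

For a density of Gaussian type define

$$p(\alpha)=1+\alpha^2V''(\alpha)-\alpha V'(\alpha),\qquad q(\alpha)=\inf_{a\in I,\ a\ge\alpha}p(a),\qquad \gamma_\phi=\mathrm E[1/q(\alpha)]. \tag{2}$$

Then $q$ is nondecreasing, $1\le q\le p$, and $0<\gamma_\phi\le1$.

A normal density with parameters $\mu\ge0$ and $\sigma>0$, restricted to any $I$ and renormalised, is of Gaussian type, with

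$$p(\alpha)=q(\alpha)=1+\frac{\mu\alpha}{\sigma^2},\qquad \gamma_\phi=\mathrm E\Big[\frac{\sigma^2}{\sigma^2+\mu\alpha}\Big]. \tag{3}$$

Uniform densities and Weibull densities with shape parameter at least 2 are also of Gaussian type.

## 3. Methods

### 3.1. Choice of transformation

For linear cell survival, (1) is the integral of a log-concave function along the ray through $(1,\mathbf D)$. Reciprocals of such integrals are convex by Ball's (1988) extension of Busemann's theorem, in its version without symmetry. This suggests the transformation $h(z)=-1/z$. The quadratic term in the BED destroys the ray structure, and Section 4.4 shows that log-concavity of $\phi$ is then no longer sufficient.

### 3.2. Convexity analysis

We compute the second derivative of $\ln T$ along a line and rewrite its variance term by solving a differential equation in $\alpha$. This device comes from the local proofs of Prékopa-type theorems (Brascamp & Lieb 1976, Cordero-Erausquin 2005, Nguyen 2014; see also Cordero-Erausquin & Eskenazis 2025).

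Appendix A derives from it an identity for the model (1) that contains a free function. Two choices of this function reduce the problem to one scalar inequality per voxel, which has to hold only *on average* over $\alpha$. We verify these inequalities with two known results, quoted without proof. Write

$$M_j(x)=\mathrm E[\alpha^je^{-\alpha x}],\qquad x\ge0 .$$

**Lemma 1** (Karlin, Proschan & Barlow 1961; see also Klartag & Lehec 2019). *If $\phi$ is log-concave, then the sequence $M_j(x)/j!$ is log-concave in $j$ for each $x\ge0$. In particular,*

$$M_0M_2\le2M_1^2,\qquad M_1M_3\le\tfrac32M_2^2 .$$

Since $M_j'=-M_{j+1}$, it follows that

$$(M_0/M_1)'\le1,\qquad (M_1/M_2)'\le\tfrac12 . \tag{4}$$

**Lemma 2** (Chebyshev's inequality; Hardy, Littlewood & Pólya 1952). *Let $\omega$ be a probability measure on an interval. If $g$ and $\psi$ are nondecreasing, $g$ is integrable and $\psi$ is bounded, then $\int g\psi\,d\omega\ge\int g\,d\omega\int\psi\,d\omega$.*

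## 4. Results

### 4.1. TCP function for densities of Gaussian type

Our main result is Theorem 1 in Appendix B. For a density of Gaussian type and $N\ge2$, the function $T$ is convexifiable on all of $\mathbb R_+^N$ **if and only if**

$$n\,\mathrm E[\alpha^2]\ \ge\ 2\,\mathrm E[\beta]. \tag{5}$$

When (5) holds, $T^{-\gamma}$ is strictly convex for every $\gamma\ge\gamma_\phi$. In particular, $1/T$ is strictly convex.

Condition (5) involves neither the doses, nor the clonogen number, nor the voxel volumes. As the heterogeneity vanishes, it reduces to the individual-patient condition $\alpha^2n\ge2\beta$. It allows part of the population to violate the individual condition, as always happens for a normal density on $(0,\infty)$.

For illustration take $\mu=0.15\ \mathrm{Gy}^{-1}$, $\sigma=0.04\ \mathrm{Gy}^{-1}$, $I=(0,\infty)$ and $\alpha/\beta=3.1$ Gy. Then (5) holds for every $n\ge5$.

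### 4.2. Quality of the transformation

A smaller exponent gives a less convex criterion, which improves piecewise linear approximations of the Pareto efficient frontier (Siem, den Hertog & Hoffmann 2008). For a density of Gaussian type satisfying (5), let $\gamma^*$ be the infimum of the exponents $\gamma>0$ for which $T^{-\gamma}$ is convex on $\mathbb R_+^N$ for all $N_0$. Theorem 1 and Theorem 2 (Appendix C) give

$$\mathrm{Var}(\alpha)/\bar\alpha^2\ \le\ \gamma^*\ \le\ \gamma_\phi. \tag{6}$$

For normal densities on $(0,\infty)$, the ratio of the two bounds tends to 1 as $\mu/\sigma\to\infty$. In the example above they are about $0.071$ and $0.072$.

Theorem 2 also shows that $-\ln T$ is not convex on $\mathbb R_+^N$ once $N_0\mathrm{Var}(\alpha)\ge\mathrm E[\alpha^2]$. The logarithm therefore cannot replace the power in Section 4.1.

### 4.3. TCP function for log-concave and log-normal densities

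The logarithm does work if very low tumour doses are excluded, whether or not (5) holds. By Theorem 3 in Appendix D, $-\ln T$ is strictly convex on the set where, in every voxel,

$$\mathrm{BED}(D_k)\ \ge\ \begin{cases}2/\bar\alpha&\text{if $\phi$ is log-concave},\\[2pt] 2/\alpha_{\rm mode}&\text{if $\phi$ is log-normal with mode }\alpha_{\rm mode}.\end{cases} \tag{7}$$

In the log-concave case the theorem gives a lower threshold, defined by a scalar equation. For the example above with $n=30$, it corresponds to a total dose of about 3.5 Gy. For the log-normal density with the same mean and variance, (7) requires about 13 Gy. Both values are far below curative doses.

### 4.4. Necessity of a dose restriction

Suppose that $\phi$ is log-normal or exponential, that $N\ge2$, and that $N_0$ is sufficiently large. Theorem 4 in Appendix E shows that $T$ is then not quasi-concave on $\mathbb R_+^N$, even if (5) holds. Hence no transformation extends the result of Section 4.1 to log-normal densities or to all log-concave densities.

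## 5. Discussion and conclusions

For densities of Gaussian type, the moment condition (5) decides whether the population-averaged TCP has a convex reformulation at all doses. When it holds, minimising $T^{-\gamma_\phi}$ in place of maximising $T$ leaves the Pareto optimal plans unchanged. Every local maximum of $T$ over a convex set of plans is then global, and all maximisers deliver the same tumour dose distribution.

For log-concave and log-normal densities, the same conclusions hold with $-\ln T$ once the minimum dose constraints (7) are imposed. These constraints are linear in the bixel weights. On that set, the probability of uncomplicated control $T\,(1-\mathrm{NTCP})$ is also log-concave for every normal tissue complication model with convex $-\ln(1-\mathrm{NTCP})$, such as those identified by Hoffmann et al. (2008).

The analysis assumes a constant ratio $\alpha/\beta$ and does not cover independent variations of $\alpha$ and $\beta$. The exact value of $\gamma^*$ within the bounds (6) also remains to be determined.

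## References

Bagnoli, M. & Bergstrom, T. (2005). Log-concave probability and its applications, *Econ Theor* **26**: 445–69.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$, *Studia Math* **88**: 69–84.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J Funct Anal* **22**: 366–89.

Choi, B. & Deasy, J. O. (2002). The generalized equivalent uniform dose function as a basis for intensity-modulated treatment planning, *Phys Med Biol* **47**: 3579–89.

Cordero-Erausquin, D. (2005). On Berndtsson's generalization of Prékopa's theorem, *Math Z* **249**: 401–10.

Cordero-Erausquin, D. & Eskenazis, A. (2025). Concavity principles for weighted marginals, arXiv:2506.16941.

Hardy, G. H., Littlewood, J. E. & Pólya, G. (1952). *Inequalities*, Cambridge University Press, Cambridge.

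Hoffmann, A. L., den Hertog, D., Siem, A. Y. D., Kaanders, J. H. A. M. & Huizenga, H. (2008). Convex reformulation of biologically-based multi-criteria intensity-modulated radiation therapy optimization including fractionation effects, *Phys Med Biol* **53**: 6345–62.

Karlin, S., Proschan, F. & Barlow, R. E. (1961). Moment inequalities of Pólya frequency functions, *Pacific J Math* **11**: 1023–33.

Keall, P. J. & Webb, S. (2007). Optimum parameters in a model for tumour control probability, including interpatient heterogeneity: evaluation of the log-normal distribution, *Phys Med Biol* **52**: 291–302.

Klartag, B. & Lehec, J. (2019). Poisson processes and a log-concave Bernstein theorem, *Studia Math* **247**: 85–107.

Nguyen, V. H. (2014). A local proof of the dimensional Prékopa's theorem, arXiv:1404.4525.

Petit, S. F., Breedveld, S., Unkelbach, J., den Hertog, D. & Balvert, M. (2021). Robust dose-painting-by-numbers vs. nonselective dose escalation for non-small cell lung cancer patients, *Med Phys* **48**.

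Prékopa, A. (1973). On logarithmic concave measures and functions, *Acta Sci Math* **34**: 335–43.

Roberts, S. A. & Hendry, J. H. (1998). A realistic closed-form radiobiological model of clinical tumor-control data incorporating intertumor heterogeneity, *Int J Radiat Oncol Biol Phys* **41**: 689–99.

Romeijn, H. E., Dempsey, J. F. & Li, J. G. (2004). A unifying framework for multi-criteria fluence map optimization models, *Phys Med Biol* **49**: 1991–2013.

Siem, A. Y. D., den Hertog, D. & Hoffmann, A. L. (2008). The effect of transformations on the approximation of univariate (convex) functions with applications to Pareto curves, *Eur J Oper Res* **189**: 347–62.

## Appendix A.

This appendix derives the two curvature estimates used later. Fix $\mathbf D\in\mathbb R_+^N$ and a direction $\boldsymbol\xi$, and set

$$x_k=\mathrm{BED}(D_k),\qquad \eta_k=\mathrm{BED}'(D_k)\,\xi_k,\qquad \kappa_k=\frac{\mathrm{BED}''(D_k)}{\mathrm{BED}'(D_k)^2}=\frac2{\rho+4x_k}.$$

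Define the following functions of $\alpha$:

$$w_k=N_0v_ke^{-\alpha x_k},\qquad \Lambda=\sum_kw_k,\qquad U=V+\Lambda,\qquad f=\sum_kw_k\alpha\eta_k .$$

Let $\langle\cdot\rangle$ denote expectation under the probability density proportional to $e^{-U}=\phi e^{-\Lambda}$. The factor $e^{-\Lambda}$ is positive, bounded and nondecreasing in $\alpha$.

Let $m$ and $Q$ be the first and second derivatives of $\ln T$ at $\mathbf D$ in the direction $\boldsymbol\xi$. Differentiation under the integral gives

$$m=\langle f\rangle,\qquad Q=\langle(f-m)^2\rangle-\sum_k\eta_k^2\langle w_k\alpha(\alpha-\kappa_k)\rangle. \tag{A.1}$$

The second derivative of $T^{-\gamma}$ in the same direction is

$$\gamma\,T^{-\gamma}(\gamma m^2-Q). \tag{A.2}$$

**Lemma 3.** *Restrict all integrals, including those defining $m$ and $Q$, to a compact interval $[a,b]\subset I$. Put*

$$u(\alpha)=-e^{U(\alpha)}\int_a^\alpha(f-m)e^{-U},\qquad s=u/\alpha .$$

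*Then, for every $c\in C^1[a,b]$,*

$$Q=\big\langle2sf-u'^2-2csu'-(\alpha^2V''-c\alpha V'+\alpha c'-c)s^2\big\rangle-\sum_k\langle w_k\alpha R_k\rangle, \tag{A.3}$$

*where $R_k=\alpha(\eta_k+x_ks)^2+cx_ks^2-\kappa_k\eta_k^2$. Moreover,*

$$\langle sf\rangle=\langle ms+su'-s^2\rangle. \tag{A.4}$$

*Proof.* The function $u$ is $C^2$, vanishes at $a$ and $b$, and satisfies $f-m=U'u-u'$. Integration by parts gives

$$\langle(f-m)g\rangle=\langle ug'\rangle\qquad\text{for }g\in C^1[a,b].$$

The choice $g=s$ yields (A.4), because $us'=su'-s^2$.

The choice $g=f$ yields $\langle(f-m)^2\rangle=\langle uf'\rangle$. Now $f'=U''u+U'u'-u''$, and a further integration by parts gives $\langle u(U'u'-u'')\rangle=\langle u'^2\rangle$. Thus $\langle uf'\rangle=\langle u'^2+U''u^2\rangle$, and so

$$\langle(f-m)^2\rangle=\langle2uf'-u'^2-U''u^2\rangle .$$

Substitute $f'=\sum_kw_k\eta_k(1-\alpha x_k)$, $U''=V''+\sum_kw_kx_k^2$ and $u=\alpha s$. Then (A.1) becomes

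$$Q=\langle2sf-u'^2-\alpha^2V''s^2\rangle-\sum_k\big\langle w_k\alpha[\alpha(\eta_k+x_ks)^2-\kappa_k\eta_k^2]\big\rangle. \tag{A.5}$$

Finally, $\sum_kw_kx_k=V'-U'$, and integration by parts gives $\langle c\alpha s^2U'\rangle=\langle(c\alpha s^2)'\rangle$. Since $(\alpha s^2)'=2su'-s^2$, we obtain

$$0=\big\langle(c\alpha V'-\alpha c'+c)s^2-2csu'\big\rangle-\sum_k\langle w_k\alpha\,cx_ks^2\rangle .$$

Adding this to (A.5) proves (A.3). □

The first estimate comes from a constant function $c$.

**Lemma 4.** *If $\phi$ is of Gaussian type, then*

$$Q\le\gamma_\phi m^2-\sum_k\eta_k^2\Big\langle w_k\alpha\Big[\frac{\alpha}{1+\alpha x_k}-\kappa_k\Big]\Big\rangle. \tag{A.6}$$

*Proof.* Work first on $[a,b]\subset I$. With $c=1$, equations (A.3) and (A.4) give

$$Q=\langle2ms-ps^2-u'^2\rangle-\sum_k\langle w_k\alpha R_k\rangle .$$

Completing squares in $s$ shows that

$$2ms-ps^2\le \frac{m^2}{p}\le\frac{m^2}{q},\qquad \alpha(\eta_k+x_ks)^2+x_ks^2\ge\frac{\alpha\eta_k^2}{1+\alpha x_k}.$$

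This proves (A.6) on $[a,b]$ with $\langle1/q\rangle$ in place of $\gamma_\phi$.

That inequality no longer contains $u$. Every integrand in it and in (A.1) is bounded by a constant times $(1+\alpha^2)\phi$, so we may let $[a,b]$ increase to $I$. Lemma 2 with $g=-1/q$ and $\psi=e^{-\Lambda}$ then gives $\langle1/q\rangle\le\mathrm E[1/q]=\gamma_\phi$. □

The second estimate uses the hazard rate $r(\alpha)=\phi(\alpha)/\int_\alpha^\infty\phi$.

**Lemma 5.** *Suppose that $\alpha r(\alpha)$ is nondecreasing on $I$, and that $r$ is nondecreasing on $I\cap(0,a_0)$, where $a_0\in I$ or $a_0=\infty$. Suppose also that $x_k>0$ and $a_0x_k\ge1$ for all $k$. With $t_k=\alpha x_k$,*

$$Q\le-\sum_k\frac{\eta_k^2}{x_k^2}\big\langle w_k(g_k-\kappa_kx_kt_k)\big\rangle,\qquad g_k=\begin{cases}2t_k-1,&\alpha\le a_0,\\ t_k,&\alpha>a_0.\end{cases} \tag{A.7}$$

*Proof.* Take $c=\alpha r'/r=\alpha(r-V')$. The hypotheses give $c\ge-1$ on $I$, and $c\ge0$ for $\alpha\le a_0$. Moreover,

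$$\alpha c'=c+\alpha rc-\alpha^2V''=c+c^2+c\alpha V'-\alpha^2V''.$$

On $[a,b]\subset I$, identity (A.3) with this $c$ therefore reads

$$Q=-\langle(u'+cs)^2\rangle-\sum_k\langle w_k\alpha(R_k-2s\eta_k)\rangle .$$

Drop the index $k$. We have $t+c>0$, since $t>1$ whenever $\alpha>a_0$. Minimisation over $s$ gives

$$\begin{aligned}\alpha(R-2s\eta)&=\alpha\big[x(t+c)s^2+2(t-1)\eta s+(\alpha-\kappa)\eta^2\big]\\ &\ge\frac{\eta^2}{x^2}\Big[t^2-\frac{t(t-1)^2}{t+c}-\kappa xt\Big].\end{aligned}$$

The expression $t^2-t(t-1)^2/(t+c)$ is at least $2t-1$ if $c\ge0$. It is at least $t$ if $c\ge-1$ and $t>1$. This proves (A.7) on $[a,b]$, and dominated convergence extends it to $I$ as in Lemma 4. □

## Appendix B.

We now prove the main result.

**Theorem 1.** *Let $\phi$ be of Gaussian type, let $N\ge2$, and fix any $N_0>0$ and positive relative volumes. For the function $T$ of (1), the following are equivalent:*

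1. *$n\,\mathrm E[\alpha^2]\ge2\,\mathrm E[\beta]$.*
2. *$T^{-\gamma}$ is strictly convex on $\mathbb R_+^N$ for every $\gamma\ge\gamma_\phi$.*
3. *$T$ is convexifiable on $\mathbb R_+^N$.*
4. *$T$ is quasi-concave on $\mathbb R_+^N$.*

*Proof.* Since $\beta=n\alpha/\rho$, statement 1 says that $M_1(0)/M_2(0)\le\rho/2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate.

*$1\Rightarrow2$.* Let $x>0$ and $\kappa=2/(\rho+4x)$. Let $\omega$ be the probability measure with density $\alpha e^{-\alpha x}\phi/M_1(x)$. By the Cauchy–Schwarz inequality,

$$M_2(x)^2<\mathrm E\Big[\frac{\alpha^2e^{-\alpha x}}{1+\alpha x}\Big]\,\big(M_2(x)+xM_3(x)\big).$$

The inequality is strict because $1+\alpha x$ is not constant. Using Lemma 1 and (4), we find

$$\begin{aligned}\Big(\int\frac{\alpha\,d\omega}{1+\alpha x}\Big)^{-1}&<\frac{M_1(x)}{M_2(x)}+x\,\frac{M_1(x)M_3(x)}{M_2(x)^2}\\ &\le\frac{M_1(0)}{M_2(0)}+\frac x2+\frac{3x}2\ \le\ \frac\rho2+2x=\frac1\kappa .\end{aligned}$$

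Thus the increasing function $g(\alpha)=\alpha/(1+\alpha x)-\kappa$ has positive mean under $\omega$. Lemma 2 gives $\int ge^{-\Lambda}d\omega>0$. Hence the coefficient of $\eta_k^2$ in the sum in (A.6) is positive whenever $D_k>0$.

Take two distinct points of $\mathbb R_+^N$. Let $\boldsymbol\xi$ be their difference, and let $\mathbf D$ lie strictly between them. Every $k$ with $\xi_k\ne0$ has $D_k>0$, so (A.6) gives $Q<\gamma_\phi m^2$. By (A.2), $T^{-\gamma}$ has a positive second derivative along the open segment for every $\gamma\ge\gamma_\phi$. It is continuous at the endpoints and is therefore strictly convex.

*$4\Rightarrow1$.* Suppose that statement 1 fails. Take $\mathbf D=(d,\dots,d)$ with $d>0$, and $\boldsymbol\xi=(v_2,-v_1,0,\dots,0)$. Then $f\equiv0$, so $m=0$ and

$$Q=-N_0\sum_kv_k\eta_k^2\,\big\langle e^{-\alpha x_1}\alpha(\alpha-\kappa_1)\big\rangle .$$

As $d\to0$, the expectation tends to $\mathrm E[\alpha^2]-2\bar\alpha/\rho<0$. For small $d$ we thus have $m=0$ and $Q>0$. So $T$ has a strict local minimum along a line through an interior point of $\mathbb R_+^N$, and it is not quasi-concave. □

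## Appendix C.

The next theorem limits how far the exponent can be lowered.

**Theorem 2.** *Let $\phi$ be any density as in Section 2.3. If $T^{-\gamma}$ is convex on $\mathbb R_+^N$ for some $\gamma>0$, then*

$$\gamma\ \ge\ \frac{\mathrm{Var}(\alpha)}{\bar\alpha^2}-\frac{\mathrm E[\alpha^2]-2\bar\alpha/\rho}{N_0\,\bar\alpha^2}. \tag{C.1}$$

*If $-\ln T$ is convex on $\mathbb R_+^N$, then (C.1) holds with $\gamma=0$. For normal densities restricted to $(0,\infty)$, we have $\gamma_\phi\,\bar\alpha^2/\mathrm{Var}(\alpha)\to1$ as $\mu/\sigma\to\infty$.*

*Proof.* At $\mathbf D=\mathbf 0$ with $\boldsymbol\xi=(1,\dots,1)$, equation (A.1) gives

$$m=N_0\bar\alpha,\qquad Q=N_0^2\,\mathrm{Var}(\alpha)-N_0\big(\mathrm E[\alpha^2]-2\bar\alpha/\rho\big).$$

Convexity of $T^{-\gamma}$ requires $Q\le\gamma m^2$, and convexity of $-\ln T$ requires $Q\le0$. This proves the first two assertions.

For the last, put $\ell=\mu/\sigma$ and $\alpha=\mu+\sigma Z$, where $Z$ is standard normal conditioned on $Z>-\ell$. Then $\ell^2\,\mathrm{Var}(\alpha)/\bar\alpha^2\to1$. By (3),

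$$\ell^2\gamma_\phi=\mathrm E\Big[\frac{\ell^2}{1+\ell^2+\ell Z}\Big].$$

On $Z\ge-\ell/2$ the integrand is at most 2 and tends pointwise to 1. The remaining part contributes at most $\ell^2\Pr(Z<-\ell/2)$, which tends to 0. Hence $\ell^2\gamma_\phi\to1$. □

## Appendix D.

Here we establish log-concavity above a dose level that is independent of $N_0$ and of the voxel volumes.

**Theorem 3.** *In each of the following cases, $-\ln T$ is strictly convex on*

$$\mathcal S=\{\mathbf D\in\mathbb R_+^N\mid \mathrm{BED}(D_k)\ge x_*,\ k=1,\dots,N\}.$$

*(a) The density is log-concave, and $x_*$ is the unique positive zero of*

$$\Delta(x)=2x-\frac{2x^2}{\rho+4x}-\frac{M_0(x)}{M_1(x)} .$$

*This zero satisfies $x_*<2/\bar\alpha$.*

*(b) The density is nondecreasing on an interval $(0,a_0]\subset I$, the function $\alpha r(\alpha)$ is nondecreasing on $I$, and $x_*=2/a_0$. This covers every log-normal density, with $a_0=\alpha_{\rm mode}$.*

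*Proof.* The set $\mathcal S$ is a translate of $\mathbb R_+^N$. At a point strictly between two points of $\mathcal S$ with difference $\boldsymbol\xi$, every $k$ with $\xi_k\neq0$ has $x_k>x_*$. It therefore suffices to check that Lemma 5 applies and that the $k$th expectation in (A.7) is positive when $x_k>x_*$. We drop the index $k$.

(a) We have $\Delta(0)=-1/\bar\alpha$. The derivative of $2x^2/(\rho+4x)$ is less than $1/2$, so (4) gives $\Delta'>1/2$. Hence $\Delta$ has a unique zero $x_*$, which lies in $(0,2/\bar\alpha)$, and $\Delta>0$ beyond it.

A log-concave density has a nondecreasing hazard rate (Bagnoli & Bergstrom 2005), so Lemma 5 applies with $a_0=\infty$. The function

$$g-\kappa xt=(2-\kappa x)x\alpha-1$$

is increasing in $\alpha$, because $\kappa x<1/2$. Its mean under the density $e^{-\alpha x}\phi/M_0(x)$ is $\Delta(x)M_1(x)/M_0(x)>0$. Lemma 2 with $\psi=e^{-\Lambda}$ gives the required positivity.

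(b) Since $\phi$ is nondecreasing on $(0,a_0]$, so is $r$. As $a_0x\ge2$, Lemma 5 applies.

If $t\le2$, then $\alpha\le a_0$ and $g-\kappa xt\ge\frac32t-1$. If $t>2$, then $g-\kappa xt\ge t/2>0$. Up to a positive factor, the expectation in (A.7) is therefore at least

$$\int_0^2\big(\tfrac32t-1\big)e^{-t}\psi(t)\,dt,\qquad \psi(t)=\phi(t/x)\,e^{-\Lambda(t/x)} .$$

The function $\psi$ is positive and nondecreasing on $(0,2]$, and $\frac32t-1$ changes sign from negative to positive at $t=2/3$. The integral is thus at least

$$\psi(\tfrac23)\int_0^2\big(\tfrac32t-1\big)e^{-t}dt=\psi(\tfrac23)\,\frac{1-7e^{-2}}2>0 .$$

Finally, a log-normal density increases up to its mode. For such a density, $\alpha r(\alpha)$ is the hazard rate of the normal variable $\ln\alpha$, evaluated at $\ln\alpha$, and so is nondecreasing. □

## Appendix E.

The last theorem shows that the dose restriction in Theorem 3 cannot in general be removed by a different transformation.

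**Theorem 4.** *Let $\phi$ be log-normal or exponential. Fix $\rho>0$, $N\ge2$ and positive relative volumes. For all sufficiently large $N_0$, the function $T$ is not quasi-concave, and hence not convexifiable, on $\mathbb R_+^N$.*

*Proof.* Write $n_1=N_0v_1$.

*Log-normal density.* Fix $a>0$. Define $d$ by $\mathrm{BED}(d)=(\ln N_0)/a$, and put $\varepsilon=N_0^{-2}$. Consider

$$\mathbf D^0=(0,d,\dots,d),\qquad \mathbf D^1=(\varepsilon,\dots,\varepsilon).$$

We have $T(\mathbf D^0)\le e^{-n_1}$, while the log-normal tail gives

$$T(\mathbf D^1)\ge e^{-1}\Pr(\alpha\ge N_0^2\ln N_0)=\exp[-O(\ln^2N_0)].$$

Thus $T(\mathbf D^1)>T(\mathbf D^0)$ for large $N_0$.

Put $L(\alpha)=(1-v_1)N_0^{1-\alpha/a}$. The derivative of $e^{n_1}T$ at $\mathbf D^0$ in the direction $\mathbf D^1-\mathbf D^0$ equals

$$\varepsilon n_1\mathrm E[\alpha e^{-L}]-(d-\varepsilon)\,\mathrm{BED}'(d)\,\mathrm E[\alpha Le^{-L}].$$

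On $[a,2a]$ we have $(1-v_1)/N_0\le L\le1$. Since $\mathrm{BED}'\ge1$, the derivative is at most

$$N_0^{-1}\big[\bar\alpha-(d-\varepsilon)\,a(1-v_1)e^{-1}\Pr(a\le\alpha\le2a)\big].$$

This is negative for large $N_0$, because $d\to\infty$. Hence $T$ takes a value on the segment that is smaller than both endpoint values.

*Exponential density.* Let $\phi(\alpha)=\lambda e^{-\lambda\alpha}$. For $0<z\le\lambda$ and $y>0$, define $\mathbf D(z,y)$ by

$$D_1=(\lambda-z)/n_1,\qquad D_2=\dots=D_N=y\sqrt{\rho\ln N_0}.$$

This map is affine in $(z,y)$. As $N_0\to\infty$, we have $n_1x_1\to\lambda-z$ and $x_2/\ln N_0\to y^2$. Moreover,

$$e^{n_1}T(\mathbf D(z,y))=\mathrm E\Big[\exp\big(n_1(1-e^{-\alpha x_1})\big)\exp\big(-(1-v_1)N_0e^{-\alpha x_2}\big)\Big].$$

For large $N_0$, the expression in brackets is at most $e^{(\lambda-z/2)\alpha}$, which is integrable against $\phi$. By dominated convergence, the expectation tends to

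$$G(z,y)=\int_{1/y^2}^\infty\lambda e^{-z\alpha}d\alpha=\frac\lambda z\,e^{-z/y^2}.$$

At both $(\lambda/4,\delta)$ and $(\lambda,2\delta)$, the quantity $z/y^2$ equals $\lambda/(4\delta^2)$. At their midpoint it equals $5\lambda/(18\delta^2)$, which is larger. For a sufficiently small fixed $\delta>0$, the value of $G$ at the midpoint is therefore strictly below both endpoint values. The same strict inequalities hold for $T(\mathbf D(z,y))$ for all large $N_0$. □
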